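# Optimal Budgets for Crowdsourcing with Specialized Workers, for Any Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $d$-type specialization model, a worker answers tasks of her own type correctly with probability $p=(1+\delta)/2$ and guesses on all others. Shah and Yu showed that error $\alpha$ is achievable with $16d\delta^{-2}\ln(6d/\alpha)$ queries per task, provided the number of tasks $T$ is cubic in the number of workers. We improve both the conclusion and the hypothesis.

First, with the same workers and a nearly linear number of tasks, $O(\delta^{-2}(d+\ln(1/\alpha)))$ queries per task suffice. This order is optimal unless $p$ is exponentially close to $1$. Second, we determine the optimal budget for every $T$, up to a factor $d^{o(1)}$, whenever $\alpha=d^{-o(1)}$. It falls from the budget of majority voting to $d^{1+o(1)}/\delta^2$ along an explicit curve, with a sharp threshold at $T=d\ln d/\mathrm{kl}(p,\frac12)$. The matching lower bounds hold against all adaptive schemes.

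## 1 Introduction

**Specialized crowds: background.** A requester who buys labels from a crowd rarely knows who is competent at what. If competence is specific to a subject, most answers to a given task are noise, and a majority vote dilutes the few useful ones. Answers to other tasks can reveal which workers share a subject. We ask how much this can save, and how many tasks are needed before it saves anything.

**Specialized crowds: formally.** Task $i\in[T]$ has an unknown answer $a_i\in\{-1,1\}$. Worker $j\in[W]$, if asked, reports $M_{ij}\in\{-1,1\}$. Tasks and workers each have one of $d$ hidden types. The report has mean $\delta a_i$ if the two types agree, and mean $0$ otherwise. The requester chooses which entries of $M$ to buy and then estimates $\mathbf a=[a_i]$.

**Specialized crowds: prior work.** Shah and Yu [1] introduced this model. Their main theorem attains error $\alpha$ with

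$$
\frac{16d}{\delta^2}\ln\frac{6d}{\alpha}\tag{1}
$$

queries per task, when $W$ is at least (1) and $T\ge C'W^3$.

Kim and Chung [2] let mismatched workers be better than random. In the present model their bound is (1) with $6d+3$ in place of $6d$, again for $T\ge C'W^3$. Kim, Lee and Chung [3] treat general reliability matrices and cluster workers by semidefinite programming. Their converse concerns assignments fixed in advance, and here it has order at most $d\delta^{-2}\ln(1/\alpha)$. It does not depend on $T$.

For rank one models, adaptivity does not change the minimax order when tasks are homogeneous [4], but it can when their difficulty varies [5].

**Many tasks: our contribution.** Theorem 3.1 replaces the product in (1) by a sum,

$$
(1+\epsilon)\left(\frac{20d}{\delta^2}+\frac{\ln(1/\alpha)}{\mathrm{kl}(p,\frac12)}\right).
$$

It uses the same number of workers. It needs $T$ only nearly linear in that number, or nearly quadratic if the algorithm must run in polynomial time. Theorem 3.2 gives matching lower bounds. It also shows that the order of (1), including the $\ln d$, cannot be improved by a scheme that sends each task out in one batch.

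**Any number of tasks: our contribution.** Theorem 4.1 drops the assumption $T\gg W$ and bounds the optimal budget from above and below by the same explicit function of $T$. It follows that majority voting can be beaten by a power of $d$ exactly when $T=\Omega(d\delta^{-2}\ln d)$. The upper bound does not cluster workers or tasks. The lower bound rests on an inequality (Lemma A.1) that limits how quickly any adaptive scheme can locate experts.

**Techniques: prior work.** The plan of clustering workers on a few common tasks is from [1]. Sampling the source with the largest likelihood ratio is the rule of Chandrasekaran and Karp [6], who obtain an additive bound for an infinite supply of coins. The rate $D^*$ in Theorem 3.2 appears in Cohen and Zhao's work on anomaly search [7]. Exhaustive scans are standard in submatrix detection [8]. Selecting workers to maximize the number of decisive votes is an idea from the WAN estimator of Shah, Balakrishnan and Wainwright [9]. As $\delta\to0$, our budget curve becomes a reparametrization of the sparse mixture detection boundary of Ingster [10] and Donoho and Jin [11].

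## 2 Metrics, Models and Baselines

### 2.1 Metrics

A *scheme* queries entries of $M$ one at a time, each at most once, and then outputs $\hat{\mathbf a}$. Its choices may depend on earlier answers and on a random seed. It has *error* $\alpha$ if

$$
\frac1T\sum_i\mathbb P(\hat a_i\ne a_i)\le\alpha\qquad\text{for every }\mathbf a.
$$

Let $N$ be the total number of queries. The *budget* of the scheme is $B=\max_{\mathbf a}\mathbb E[N]/T$. Write $B^*(T,\alpha)$ for the infimum of $B$ over all $W$ and all schemes with error $\alpha$.

A scheme is *single-batch* if, for each task, it chooses all workers for that task before seeing any answer to it. The designs in [1, 2] are single-batch.

### 2.2 Model

**Model 2.1 ($d$-type specialization [1]).** Let $d\ge2$ and $p\in(\frac12,1]$ be known, and put $\delta=2p-1$. Task types $t_i$ and worker types $w_j$ are independent and uniform on $[d]$. Given the types, the $M_{ij}$ are independent, and $\mathbb P(M_{ij}=a_i)$ is $p$ if $t_i=w_j$ and $\frac12$ otherwise.

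**Notation.** The letters $c,C$ denote positive universal constants, and $\mathrm{kl}$ is binary relative entropy. Put $D=\mathrm{kl}(p,\frac12)$, so that $\delta^2/2\le D\le\delta^2$. For $s\in[1,2]$ and real $k\ge0$, define

$$
\psi(s)=\ln\frac{(1+\delta)^s+(1-\delta)^s}{2},\qquad
G(k)=\max_{1\le s\le2}d^{\,s}e^{-k\psi(s)}.
$$

We have

$$
\psi(1)=0,\qquad \psi'(1)=D,\qquad 0\le\psi''\le\delta^2,\qquad 0\le\psi\le\psi(2)\le\delta^2.\tag{2}
$$

For the third claim, write $\delta=\tanh y$, so that $\psi''(s)=y^2/\cosh^2(sy)\le\tanh^2y$. If $\delta=1$, then $\psi$ is linear.

It follows that $d\le G\le d^2$, that $G(k)=d$ when $kD\ge\ln d$, and that

$$
G(k')\le G(k)\le e^{(k'-k)\delta^2}G(k')\qquad\text{for }k\le k'.\tag{3}
$$

Finally, $\rho=(\sqrt{1+\delta}+\sqrt{1-\delta})/2$ satisfies $e^{-\delta^2/2}\le\rho\le e^{-\delta^2/8}$.

### 2.3 Baselines for Performance

A random worker's answer has mean $a_i\delta/d$. By Hoeffding's inequality, majority voting has error $\alpha$ with $\lceil2d^2\delta^{-2}\ln(1/\alpha)\rceil$ queries per task, for every $T$. For very large $T$, the baseline is (1).

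## 3 Result I: The Optimal Budget for Many Tasks

**Theorem 3.1.** *Let $\alpha\in(0,\frac12)$ and $\epsilon\in(0,1]$. Put*

$$
W_0=\left\lceil\frac{16d}{\delta^2}\ln\frac{6d}\alpha\right\rceil,\qquad
B_0=\frac{20d}{\delta^2}+\frac{\ln(1/\alpha)}D.
$$

*If $W\ge W_0$ and $T\ge C\epsilon^{-2}W_0\ln^2(W_0/\alpha)$, there is a scheme with error $\alpha$ that never makes more than $(1+\epsilon)B_0T$ queries. If $W\ge W_0$ and $T\ge C\epsilon^{-2}W_0^2\ln W_0$, there is such a scheme running in polynomial time.*

Even at $\epsilon=1$, this budget is below (1) for all $d,p,\alpha$. The following converse is proved in Appendix A.

**Theorem 3.2.** *Let $\alpha\le\frac14$ and $D^*=\max\{D,\ \mathrm{kl}(\frac12,p)/(d-1)\}$. For all $T$ and $W$, every scheme with error $\alpha$ satisfies*

$$
\text{(a)}\quad B\ge\frac d{768\,\delta^2},\qquad\qquad
\text{(b)}\quad B\ge\frac{\mathrm{kl}(1-\alpha,\alpha)}{D^*}.
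$$

*If the scheme is single-batch, then also*

$$
\text{(c)}\quad B\ge\frac{c\,d}{\delta^2}\ln\frac d\alpha .
$$

Note that $\mathrm{kl}(\frac12,p)=-\frac12\ln(1-\delta^2)$. This is at most $\delta^2$ when $\delta^2\le\frac12$, and at most $d/2$ when $p\le1-e^{-d}$. So $D^*\le2\delta^2$ for all $p\le1-e^{-d}$. For such $p$, with $\alpha\le\frac14$ and $T$ as in Theorem 3.1,

$$
B^*(T,\alpha)=\Theta\left(\frac{d+\ln(1/\alpha)}{\delta^2}\right).
$$

If $(d-1)(1-\delta^2)\ge1$, then $D^*=D$, so the coefficient of $\ln(1/\alpha)$ in $B_0$ is exact.

**Cluster-and-Search Algorithm.** Use only the first $W_0$ workers. Let $\Lambda=\ln(6d/\alpha)\ge\ln24$. Let $L$ be the least even integer with $L\ge9\Lambda/\delta^2$, so that $L\le10\Lambda/\delta^2$. Let $R=\lceil C_1d\delta^{-2}\ln^2(W_0/\alpha)\rceil$ for a large constant $C_1$. For a set $V$ of $L$ workers, define

$$
\phi_i(V)=\operatorname{sign}\Big(\sum_{j\in V}M_{ij}\Big)\,\mathbb I\Big(\Big|\sum_{j\in V}M_{ij}\Big|\ge\delta L-2\Big).
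$$

- *Stage 1: Recovering the worker types.*
  - Give two disjoint sets $\mathcal S_1,\mathcal S_2$ of $R$ tasks to all $W_0$ workers.
  - Call an $L$-set $V$ *coherent* if $\phi_i(V)\neq0$ for at least $0.4R/d$ tasks in $\mathcal S_1$.
  - Repeat $d$ times. Among the unclustered workers, take the lexicographically first $(L+1)$-set whose $L$-subsets are all coherent. For each unclustered $j$, let $V^j$ be the first of these $L$-subsets that omits $j$. Form a new cluster from all such $j$ with
  $$\sum_{i\in\mathcal S_2}\phi_i(V^j)M_{ij}\ge0.135\,\delta R/d.$$
- *Stage 2: Searching for each task's experts.*
  - For task $i$, cluster $z$ and sign $b$, maintain the score $Q_{z,b}=\prod_j(1+b\delta M_{ij})$. The product is over the workers of cluster $z$ consulted so far in this stage.
  - Let $(z,b)$ have the largest score. If $Q_{z,b}\ge e^\Lambda$, or if cluster $z$ has already supplied $L$ answers, output $\hat a_i=b$. Otherwise consult the next worker of cluster $z$ and repeat.

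Clusters are ordered by their smallest member, and ties are broken in a fixed order. Answers bought in Stage 1 are reused at no cost. The scheme stops with arbitrary output if a step cannot be carried out or if the query limit would be exceeded.

**Lemma 3.3.** *Fix worker types such that every type has more than $L$ workers. Stage 1 recovers the partition into types with probability at least $1-\alpha/6$.*

*Proof.* Given the worker types, the vectors $(a_iM_{ij})_j$ are i.i.d. over $i$. For an $L$-set $V$, let

$$
f_z=\mathbb P(\phi_i(V)\ne0\mid t_i=z),\qquad
g_z=\mathbb E[a_i\phi_i(V)\mid t_i=z],\qquad f=\sum_zf_z.
$$

We use Hoeffding's inequality together with $\Lambda\ge\ln 24$ and $e^{-\Lambda}\le1/(12d)$. For every $z$,

$$
\mathbb P(a_i\phi_i(V)=-1\mid t_i=z)\le e^{-(\delta L-2)^2/2L}\le e^{2-9\Lambda/2}\le0.001/d.
$$

If at most half of $V$ has type $z$, then

$$
\mathbb P(a_i\phi_i(V)=1\mid t_i=z)\le e^{-(\delta L/2-2)^2/2L}\le e^{1-9\Lambda/8}\le0.153/d,
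$$

and hence $f_z\le0.16/d$. In particular, $f\le1.16$ for every $V$.

If all of $V$ has one type, then $f\ge\frac12$, because $\mathrm{Bin}(L,p)$ has a median at least $\lfloor Lp\rfloor$ [12]. Conversely, if $f\ge0.36$, then $V$ has a strict majority type $z$ with $f_z\ge0.2$, and

$$
g_z\ge0.19,\qquad |g_y|\le0.08\quad(y\ne z).\tag{4}
$$

The count that defines coherence is $\mathrm{Bin}(R,f/d)$. There are at most $(eW_0/L)^L\le(6d)^L\le e^{10\Lambda^2/\delta^2}$ sets $V$. By Chernoff's bound, outside an event of probability $e^{10\Lambda^2/\delta^2-cR/d}\le\alpha/12$, every single-type set is coherent and every coherent set has $f\ge0.36$. Fix answers on $\mathcal S_1$ with these properties.

Suppose all $L$-subsets of an $(L+1)$-set are coherent. They share one majority type, since two types cannot each have $L/2+1$ members in the set. Consider the ideal run of the loop, which in each round removes exactly the workers of this majority type. A suitable set exists in every round, because each remaining type has at least $L+1$ workers. The sets used in this run do not depend on the rows in $\mathcal S_2$.

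Since $j\notin V^j$, the variable $\phi_i(V^j)M_{ij}$ has mean $\delta g_{w_j}/d$. It is bounded by $1$ and has second moment at most $1.16/d$. By (4) and Bernstein's inequality, each membership test along the ideal run errs with probability at most $e^{-cR\delta^2/d}$. There are at most $dW_0$ tests, so all are correct with probability at least $1-\alpha/12$. In that case the actual run equals the ideal run. ∎

**Lemma 3.4.** *Fix worker types as in Lemma 3.3, and run Stage 2 with the true partition. On each task it errs with probability at most $\alpha/2$ and consults at most $B_0$ workers in expectation.*

*Proof.* Let the task have type $t$ and answer $a$. Let $Q_{z,b}(n)$ be the score computed from the first $n$ workers of type $z$, and put

$$
m=-\ln\min_{0\le n\le L}Q_{t,a}(n)\ge0.
$$

The process $1/Q_{t,a}(n)$ is a nonnegative supermartingale, so $\mathbb P(m\ge u)\le e^{-u}$. Thus $\mathbb Em\le1$ and $\mathbb Ee^{m/2}\le2$. The leading score is always at least $e^{-m}$.

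For $y\ne t$, the answers of type $y$ are fair coins independent of $m$, and $\mathbb E\sqrt{Q_{y,b}(n)}=\rho^n$. Markov's inequality gives

$$
\mathbb P\big(Q_{y,b}(n)\ge e^{-m}\mid m\big)\le e^{m/2-n\delta^2/8}.\tag{5}
$$

*Error.* Each $Q_{y,-a}$, including $y=t$, is a nonnegative supermartingale. The probability that one of them reaches $e^\Lambda$ is at most $de^{-\Lambda}$.

Otherwise, an error requires some $(y,-a)$ to lead after cluster $y$ has supplied $L$ answers. For $y\neq t$, this has probability at most $2e^{-\Lambda}$ by (5). For $y=t$, at least half of the $L$ answers must be wrong, which has probability at most $e^{-L\delta^2/2}\le e^{-\Lambda}$. The total is at most $3de^{-\Lambda}=\alpha/2$.

*Cost.* A cluster $y\ne t$ supplies an $(n+1)$st answer only if $\max_bQ_{y,b}(n)\ge e^{-m}$. By (5), its expected cost is at most

$$
\mathbb E\sum_{n\ge0}\min\{1,2e^{m/2-n\delta^2/8}\}
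\le1+\frac8{\delta^2}\Big(\ln2+\frac{\mathbb Em}2+1\Big)\le\frac{19}{\delta^2}.
$$

Cluster $t$ is not consulted after $\ln Q_{t,a}$ reaches $\Lambda$. The increments of this walk have mean $D$ and are at most $\ln2$. By Wald's identity, the expected cost of cluster $t$ is at most

$$
\frac{\Lambda+\ln2}D\le\frac{2\ln(12d)}{\delta^2}+\frac{\ln(1/\alpha)}D.
$$

The claim follows because $19(d-1)+2\ln(12d)\le20d$. ∎

**Proof of Theorem 3.1.** The number of workers of each type is binomial with mean at least $16\Lambda/\delta^2\ge1.6L$. By Chernoff's bound, every type has more than $L$ workers except with probability $de^{-9\Lambda/8}\le\alpha/6$. Fix such types.

Stage 1 costs $2RW_0$, which is at most $\epsilon TB_0/2$ when $C$ is large. The hypothesis also gives $2R\le T$.

Consider Stage 2 run on all tasks with the true partition and no query limit. Its costs on different tasks are independent, lie in $[0,W_0]$, and have mean at most $B_0$. Their sum exceeds $(1+\epsilon/2)TB_0$ with probability at most

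$$
\exp\left(-\frac{\epsilon^2TB_0}{12W_0}\right)\le\alpha/6.
$$

If this does not happen and Stage 1 succeeds, the scheme gives the same output as this ideal run. By Lemmas 3.3 and 3.4, its error is at most $3(\alpha/6)+\alpha/2=\alpha$.

For polynomial time, replace Stage 1 by the pairwise test of [1]. The product $M_{ij}M_{ij'}$ has mean $\delta^2/d$ if $w_j=w_{j'}$, and mean $0$ otherwise. Threshold its average over $R'=\lceil8d^2\delta^{-4}\ln(3W_0^2/\alpha)\rceil$ tasks at $\delta^2/(2d)$. By Hoeffding's inequality, all pairs are classified correctly with probability at least $1-\alpha/6$. Since $R'=O(d\delta^{-2}W_0\ln W_0)$, the argument above applies when $T\ge C\epsilon^{-2}W_0^2\ln W_0$. ∎

## 4 Result II: The Optimal Budget for Any Number of Tasks

With few tasks, a worker's type cannot be identified reliably even if she answers every task. A partial saving over majority voting is still possible, and the function $G$ measures it.

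**Theorem 4.1.** *For all $d\ge2$, $\delta\in(0,1]$, $T\ge1$ and $\alpha\in(0,\frac14]$,*

$$
\frac{G(T/d)}{\delta^2}\,e^{-C\sqrt{\ln d}}
\ \le\ B^*(T,\alpha)\ \le\
\frac{G(T/d)}{\delta^2}\,e^{C\sqrt{\ln(d/\alpha)\ln(1/\alpha)}}.
$$

*The upper bound is attained by a nonadaptive scheme.*

**Corollary 4.2.** *Let $d\to\infty$ with $\alpha\le\frac14$ and $\ln(1/\alpha)=o(\ln d)$. The parameter $\delta$ may vary with $d$. Write $T=r\,d\ln d/D$. Then*

$$
B^*(T,\alpha)=\delta^{-2}d^{\,\gamma+o(1)},\qquad
\gamma=\max_{1\le s\le2}\{s-r\psi(s)/D\}.
$$

*For $r\ge1$, we have $\gamma=1$. For $r<1$,*

$$
\max\{2-2r,\ 1+(1-r)^2/4\}\le\gamma\le2-r.
$$

*If $p=1$, then $\gamma=\max\{2-r,1\}$. If $\delta\to0$ with $r$ fixed, then*

$$
\gamma\to\begin{cases}
2-2r,&0<r\le\frac13,\\
(1+r)^2/(4r),&\frac13\le r\le1,\\
1,&r\ge1.
\end{cases}
$$

*Proof.* By definition, $G(T/d)=d^\gamma$. By (2), $uD\le\psi(1+u)\le(u+u^2)D$ for $u\in[0,1]$. The first inequality gives $\gamma\le\max\{1,2-r\}$. The second gives the lower bounds, on taking $u=1$ and $u=(1-r)/2$. Finally, $\psi(s)/D=s-1$ at $p=1$, and $\psi(s)/D\to s(s-1)$ uniformly as $\delta\to0$. ∎

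So no scheme gains a power of $d$ over majority voting when $r\to0$. Every fixed $r>0$ permits such a gain, and the full gain $d^{1-o(1)}$ is available exactly when $r\ge1-o(1)$.

We prove the upper bound here and the lower bound in Appendix A. The first step is a test that screens a worker using $k$ tasks of one type.

**Lemma 4.3.** *For every integer $k\ge0$ there is a set $\mathcal A\subseteq\{-1,1\}^k$ with the following property. Let $q_0$ and $q_1$ be its probabilities under i.i.d. signs of mean $0$ and mean $\delta$, respectively. Then*

$$
\eta:=\frac{(q_1/d)^2}{q_0+q_1/d}\ \ge\ \frac{e^{-6\delta\sqrt k}}{8\,G(k)}.
$$

*Proof.* Let $s$ attain the maximum in $G(k)$. For $Y\in\{-1,1\}^k$, let $X=\sum_l\ln(1+\delta Y_l)$. Let $\mathbb P_s$ have density $e^{sX-k\psi(s)}$ with respect to fair signs. Under $\mathbb P_s$, the variable $X$ has mean $\mu=k\psi'(s)$ and variance at most $k\delta^2$.

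Put $\omega=\delta\sqrt{2k}$ and $\mathcal A=\{|X-\mu|\le\omega\}$. Then $\mathbb P_s(\mathcal A)\ge\frac12$ by Chebyshev's inequality. Changing measure on $\mathcal A$ gives

$$
q_1\ge\tfrac12e^{(1-s)\mu+k\psi(s)-\omega},\qquad q_0\le e^{-s\mu+k\psi(s)+2\omega}.
$$

Since $e^{k\psi(s)}=d^s/G(k)$,

$$
\frac{q_1}d\ge\frac{e^{-\omega}}{2G(k)}e^{(s-1)(\ln d-\mu)},\qquad
\frac{(q_1/d)^2}{q_0}\ge\frac{e^{-4\omega}}{4G(k)}e^{(s-2)(\ln d-\mu)}.
$$

Optimality of $s$ implies that $\ln d-\mu\ge0$ if $s>1$, and $\ln d-\mu\le0$ if $s<2$. So the last factor in each bound is at least $1$. Finally, $\eta$ is at least half the smaller of the two left sides. ∎

**Panel Algorithm.** The scheme knows neither which tasks share a type nor their answers, so it tries every guess. Put $\kappa=T/d$, $\ell=\ln(16/\alpha)$, $K=4\lceil\ln d\rceil$ and $J=Kd$. Set

$$
k=\min\Big\{\Big\lceil\frac{\ln d}D\Big\rceil,\ \max\big\{0,\lfloor\kappa-\kappa/K-1-\sqrt{2\kappa\ell}\rfloor\big\}\Big\},
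$$

and take $\mathcal A$ and $\eta$ from Lemma 4.3. Define $A>0$ and $W$ by

$$
\frac{A^2}2=\frac{4K}\alpha\ln(2ed)+\ln\frac{16eJ}{\alpha^2},\qquad
W=\Big\lceil\frac{16A^2}{\alpha\delta^2\eta}\Big\rceil.
$$

- *Stage 1: Forming panels.*
  - Give every task to all $W$ workers.
  - A *probe* $u=(U,\sigma)$ is a set $U$ of $k$ tasks with signs $\sigma\in\{-1,1\}^U$. Its *panel* is $\mathcal P_u=\{j:(\sigma_iM_{ij})_{i\in U}\in\mathcal A\}$.
  - For $i\notin U$, put $Z_i(u)=|\mathcal P_u|^{-1/2}\sum_{j\in\mathcal P_u}M_{ij}$, with value $0$ for an empty panel. Say that $u$ *decides* $i$ if $i\notin U$ and $|Z_i(u)|\ge A$.
- *Stage 2: Voting.*
  - Choose a list of at most $J$ probes that together decide as many tasks as possible.
  - For each decided task $i$, output $\operatorname{sign}Z_i(u)$, where $u$ is the first listed probe that decides it. Output $+1$ on the remaining tasks.

**Proof of the upper bound in Theorem 4.1.**

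*No probe misleads many tasks.* Say that $u$ *misleads* $i\notin U$ if $a_iZ_i(u)\le-A$. Condition on all types and on the rows in $U$. The panel is then fixed, and the variables $a_iM_{ij}$ with $i\notin U$ are independent with nonnegative means. So tasks are misled independently, each with probability at most $e^{-A^2/2}$.

Since $k\le\kappa$, there are $\binom Tk2^k\le(2ed)^\kappa$ probes. Let $h=\lceil\alpha T/(4J)\rceil$, so that $\kappa\le4Kh/\alpha$ and $T/h\le4J/\alpha$. The probability that some probe misleads at least $h$ tasks is at most

$$
(2ed)^\kappa(eT/h)^he^{-hA^2/2}\le(\alpha/4)^h\le\alpha/4.
$$

Outside this event, any list of $J$ probes misleads at most $J(h-1)\le\alpha T/4$ tasks.

*Some list decides most tasks.* Split $[T]$ into $K$ fixed blocks, each of size at most $T/K+1$. For each block and each type $z$, take the first $k$ tasks of type $z$ outside the block, if there are that many, with their true answers as signs. This gives a list of at most $J$ probes.

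Fix a task $i$ of type $z$. The number of type-$z$ tasks outside its block is binomial with mean in $[\kappa-\kappa/K-1,\kappa]$. By Chernoff's bound, the corresponding probe $u$ exists except with probability $e^{-\ell}=\alpha/16$.

Condition on task types for which it exists. The workers' columns are then i.i.d. Put $\bar q=q_0+q_1/d$. Each worker joins $\mathcal P_u$ with probability at most $\bar q$. The variable $a_iM_{ij}\mathbb I(j\in\mathcal P_u)$ has mean $\delta q_1/d$ and second moment at most $\bar q$. Chebyshev's and Markov's inequalities give

$$
\mathbb P\Big(\sum_{j\in\mathcal P_u}a_iM_{ij}<\frac{W\delta q_1}{2d}\Big)\le\frac4{W\delta^2\eta}\le\frac\alpha{16},
\qquad
\mathbb P\Big(|\mathcal P_u|>\frac{4W\bar q}\alpha\Big)\le\frac\alpha4.
$$

If neither event occurs, then $a_iZ_i(u)\ge\frac14\sqrt{\alpha W\delta^2\eta}\ge A$. So this list leaves at most $\alpha T/2$ tasks undecided in expectation, and the algorithm's list leaves no more. The total error is at most $\alpha/4+\alpha/4+\alpha/2=\alpha$.

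*The budget.* We have $A^2\le C\alpha^{-1}\ln^2d$ and $k\delta^2\le2\ln d+1$. Lemma 4.3 therefore gives

$$
B=W\le\alpha^{-2}e^{C\sqrt{\ln d}}\,G(k)/\delta^2.
$$

If $k=\lceil\ln d/D\rceil$, then $G(k)=d\le G(\kappa)$, and we are done. Otherwise,

$$
\kappa-k\le\kappa/K+2+\sqrt{2\kappa\ell}\le\kappa/2+2+2\ell.
$$

The outer inequality gives $\kappa\delta^2\le C\ln(d/\alpha)$. Substituting this into the first inequality gives $(\kappa-k)\delta^2\le C\sqrt{\ln(d/\alpha)\ln(1/\alpha)}$. Now (3) completes the proof. ∎

## 5 Conclusion

The number of tasks determines how much can be learned about a specialized crowd. At fixed accuracy, majority voting is optimal up to $d^{o(1)}$ when $T=o(d\ln d/D)$. The optimal exponent then decreases until $T=d\ln d/D$. With polylogarithmically more tasks, sequential querying attains the optimal order, with the costs of finding the experts and confirming their answer added rather than multiplied.

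Three questions remain. Theorem 4.1 leaves a subpolynomial gap, and it is not tight for polynomially small $\alpha$. The constant $20$ in Theorem 3.1 is not optimized. Finally, the panel algorithm and the nearly linear version of Theorem 3.1 use exhaustive search, and we do not know whether their guarantees can be achieved in polynomial time.

## Appendix A: Proving the Lower Bounds

Throughout, $\mathbf a$ is uniformly random, and the scheme has error $\alpha\le\frac14$ and budget $B$. It makes at most $TW$ queries, so all stopping times are bounded.

**Proof of Theorem 3.2.** Fix a task $i$. Let $N_i$ count the queries on it, and let $N_{iz}$ count those addressed to workers of type $z$. Let $\mathbb P_{z,b}$ be the joint law of the seed, the worker types and the transcript, given $(t_i,a_i)=(z,b)$. Let $\mathbb P_0$ be this law when row $i$ consists of fair coins. The density of $\mathbb P_{z,b}$ with respect to $\mathbb P_0$ is

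$$
Q_{z,b}=\prod_j(1+b\delta M_{ij}),
$$

where the product is over the type-$z$ workers who were asked task $i$.

*(a)* Fix $n\ge0$, and halt the scheme just before $N_i$ would exceed $n$. In this halted experiment, let $\tilde Q$ be $Q_{z,b}$ frozen when it first reaches $2$ or more. Orthogonality of martingale increments gives

$$
\mathbb E_0(\tilde Q-1)^2\le4\delta^2\mathbb E_0N_{iz}.
$$

Also $(1-Q_{z,b})_+\le|\tilde Q-1|$. So the total variation distance between the halted laws is at most $2\delta\sqrt{\mathbb E_0N_{iz}}$, whose average over $z$ is at most $2\delta\sqrt{n/d}$.

For the original scheme, the events $\{N_i\le n,\ \hat a_i=b\}$ with $b=\pm1$ are disjoint and are determined by the halted experiment. Hence

$$
\mathbb P(N_i\le n,\ \hat a_i=a_i)\le\tfrac12+2\delta\sqrt{n/d}.
$$

Averaging over $i$ gives $T^{-1}\sum_i\mathbb P(N_i>n)\ge\frac14-2\delta\sqrt{n/d}$. Integrating over $0\le n\le d/(64\delta^2)$ proves (a).

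*(b)* The claim is trivial if $p=1$. Otherwise, for $y\ne z$, the chain rule gives

$$
\mathrm{KL}(\mathbb P_{z,b}\,\|\,\mathbb P_{y,-b})
=D\,\mathbb E_{z,b}N_{iz}+\mathrm{kl}(\tfrac12,p)\,\mathbb E_{z,b}N_{iy}.
$$

The average of the right side over $i,z,b$ and $y\ne z$ is at most $D^*B$. The event $\{\hat a_i=b\}$ has average probability at least $1-\alpha$ under the first law, and at most $\alpha$ under the second. Data processing and joint convexity of $\mathrm{kl}$ prove (b).

*(c)* Condition on the seed, the worker types and all rows other than $i$. These are independent of $(t_i,a_i)$, and for a single-batch scheme they determine every $N_{iz}$. All laws below are conditional laws of the answers to task $i$. Let $e_i$ be the conditional error probability.

Pair $\mathbb P_{z,1}$ with $\mathbb P_{z+1,-1}$, with indices modulo $d$. Their Hellinger affinity is $\rho^{N_{iz}+N_{i,z+1}}$. The inequality $\int\min(P,P')\ge\frac12(\int\sqrt{PP'})^2$ and convexity give

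$$
e_i\ge\frac1{4d}\sum_z\rho^{2(N_{iz}+N_{i,z+1})}\ge\tfrac14e^{-2\delta^2N_i/d}.
$$

Jensen's inequality now yields $B\ge\frac d{2\delta^2}\ln\frac1{4\alpha}$.

Next, call $z$ *large* if $\delta^2N_{iz}>\frac12\ln d$. At most $2\delta^2N_i/\ln d$ types are large. Under $\mathbb P_0$, the $Q_{z,b}$ are independent over $z$ with mean $1$. For a type that is not large, the variance is at most $(1+\delta^2)^{N_{iz}}\le\sqrt d$. Therefore

$$
\mathrm{TV}\Big(\frac1d\sum_z\mathbb P_{z,b},\ \mathbb P_0\Big)\le\frac{d^{-1/4}}2+\frac{2\delta^2N_i}{d\ln d}.
$$

By the triangle inequality, $1-2e_i\le d^{-1/4}+4\delta^2N_i/(d\ln d)$. For $d\ge256$, averaging gives $B\ge d\ln d/(16\delta^2)$. These two bounds and (a) together imply (c). ∎

**The cost of locating experts.** For Theorem 4.1, we first reveal enough information to remove the types with unusually many tasks. Put $\kappa=T/d$ and $k=\kappa+4\sqrt\kappa+1$. Call a type *heavy* if it has more than $k$ tasks, and let $\theta$ be the fraction of tasks with a heavy type. Chebyshev's inequality for $\mathrm{Bin}(T-1,1/d)$ gives $\mathbb E\theta\le\frac1{16}$.

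If $\theta\le\frac12$, call the non-heavy types *active*. There are $d'\ge d/2$ of them, since at most $\theta T/\kappa$ types are heavy. If $\theta>\frac12$, no type is active. A task or worker is active if its type is, and a query is active if both its task and its worker are. The expected fraction of inactive tasks is at most $2\mathbb E\theta\le\frac18$.

Let $\mathcal R$ consist of the seed, all task types, the true answers of inactive tasks, and the identities and types of inactive workers. Let $\mathcal F_\nu$ be generated by $\mathcal R$, $\mathbf a$ and the first $\nu$ responses. If query $\nu$ is an active query $(i,j)$, put

$$
\pi_\nu=\mathbb P(w_j=t_i\mid\mathcal F_{\nu-1}).
$$

Put $\pi_\nu=0$ otherwise.

**Lemma A.1.** *Every scheme satisfies*

$$
\mathbb E\sum_\nu\pi_\nu^2\le\frac{2^{13}(1+k\delta^2)^2}{G(k)}\,\mathbb EN.
$$

*Proof.* For an active worker $j$ and an active type $z$, let $Q_{jz}=\prod_i(1+\delta a_iM_{ij})$, over the type-$z$ tasks that $j$ has answered so far. Let $\bar Q_j$ be the average of $Q_{jz}$ over active $z$.

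Given $\mathcal F_0$, the active workers have independent uniform active types, and the likelihood of the transcript factorizes over workers. So the current posterior probability of $w_j=z$ is $Q_{jz}/(d'\bar Q_j)$. At an active query $(i,j)$, the sign $Y=a_iM_{ij}$ has conditional mean $\delta\pi_\nu$. The query multiplies $Q_{jt_i}$ by $1+\delta Y$ and multiplies $\bar Q_j$ by $1+\delta\pi_\nu Y$.

Call worker $j$ *exceptional* from the first time that $\bar Q_j<\frac12$. Before that time,

$$
\mathbb P(w_j=z\mid\mathcal F_\nu)\le4Q_{jz}/d.\tag{6}
$$

Write $\sum_\nu\pi_\nu^2=\Sigma_1+\Sigma_2$, where $\Sigma_2$ collects the queries to workers who are already exceptional.

*Step 1: exceptional workers.* The function $\varphi(x)=\ln x+1/x-1$ is nonnegative, vanishes at $1$, and exceeds $\frac14$ on $(0,\frac12]$. At a query to $j$, the conditional expected increase of $1/\bar Q_j$ is at most $0$. That of $\ln\bar Q_j$ is at most $\ln(1+\delta^2\pi_\nu^2)\le\delta^2\pi_\nu^2$.

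Stop each $\varphi(\bar Q_j)$ when $j$ becomes exceptional, and sum over $j$. This shows that the expected number of exceptional workers is at most $4\delta^2\mathbb E\Sigma_1$.

Since $\pi_\nu^2\le\pi_\nu$, the quantity $\mathbb E\Sigma_2$ is at most the expected number of queries in which an exceptional worker receives a task of her own type. An active worker has at most $k$ such tasks. Hence

$$
\mathbb E\Sigma_2\le4k\delta^2\,\mathbb E\Sigma_1.\tag{7}
$$

*Step 2: few pairs become promising.* Call the pair $(j,z)$ *promising* from the first time that $Q_{jz}\ge2$. Before that time, a query to this pair increases $(Q_{jz}-1)^2$ in conditional expectation by

$$
2(Q_{jz}-1)Q_{jz}\delta^2\pi_\nu+Q_{jz}^2\delta^2\le8\delta^2.
$$

Stopping and summing as in Step 1, the expected number of promising pairs is at most $8\delta^2\mathbb EN$. By (6), queries to pairs that are not yet promising contribute at most $64N/d^2\le64N/G(k)$ to $\Sigma_1$.

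*Step 3: each promising pair contributes little.* Let $s$ attain the maximum in $G(k)$. Suppose $(j,z)$ becomes promising at time $\tau$, so that $Q_{jz}<4$ at that time. If $j$ is exceptional by then, the pair contributes nothing further to $\Sigma_1$. Otherwise, (6) gives $\mathbb P(w_j=z\mid\mathcal F_\tau)\le16/d$.

Each later query to this pair that is counted in $\Sigma_1$ satisfies

$$
\pi_\nu^2\le\pi_\nu^{\,s}\le\pi_\nu(4Q_{jz}/d)^{s-1},
$$

where $Q_{jz}$ is evaluated just before the query. In expectation, the factor $\pi_\nu$ on the right may be replaced by $\mathbb I(w_j=z)$.

Given $w_j=z$, each query to the pair multiplies $Q_{jz}^{s-1}$ by a fresh independent factor with mean $e^{\psi(s)}\ge1$. There are at most $k$ such queries, and continuing the sequence after the scheme abandons the pair can only increase the sum. So the expected later contribution, given $\mathcal F_\tau$, is at most

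$$
\frac{16}d\cdot k\Big(\frac{16}d\Big)^{s-1}e^{k\psi(s)}\le\frac{256k}{G(k)}.
$$

Steps 2 and 3 give $\mathbb E\Sigma_1\le(64+2048k\delta^2)\mathbb EN/G(k)$. Combining this with (7) proves the lemma. ∎

**Proof of the lower bound in Theorem 4.1.** If $\kappa D\ge\ln d$, then $G(\kappa)=d$, and Theorem 3.2(a) suffices. Assume $\kappa D<\ln d$.

Given $\mathcal R$, the answers of active tasks are independent fair signs, so $H(\mathbf a\mid\mathcal R)\ge\frac78T\ln2$. Let $H_2$ be binary entropy in nats. Applying Fano's inequality to each coordinate and using concavity gives

$$
I(\mathbf a;\text{transcript}\mid\mathcal R)\ge T\big(\tfrac78\ln2-H_2(\tfrac14)\big)\ge T/25.
$$

Now expand this mutual information by the chain rule. An inactive query contributes nothing, because the law of its response is determined by $\mathcal R$ and the query. An active query contributes at most the expectation of $\mathrm{kl}(\frac{1+\delta\pi_\nu}2,\frac12)\le\delta^2\pi_\nu^2$. Lemma A.1 therefore gives

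$$
B\ge\frac{G(k)}{25\cdot2^{13}\,\delta^2(1+k\delta^2)^2}.
$$

Finally, $\kappa\delta^2\le2\ln d$, so $k\delta^2\le C\ln d$ and $(k-\kappa)\delta^2\le4\sqrt{2\ln d}+1$. By (3), $B\ge\delta^{-2}G(\kappa)e^{-C\sqrt{\ln d}}$. ∎
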